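\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\MMS}{\operatorname{MMS}}
\newcommand{\RMMS}{\operatorname{RMMS}}
\newcommand{\BRMMS}{\operatorname{BRMMS}}
\newcommand{\cP}{\mathcal P}

\title{Balanced Residual Maximin Share: An Exact Frontier with Limit $11/15$,
and Barriers for Restricted Lone Dividers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The residual maximin share ($\RMMS$) is the largest threshold that an agent can
safely use in the lone-divider algorithm. For additive valuations, Qin determined
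its worst-case ratio to the maximin share ($\MMS$), which tends to $2/3$, and
asked whether another dynamic invariant can pass this barrier. We show how far
the barrier moves when the instance is first ordered and the divider's partitions
are restricted.

Our main result concerns the balanced rule of Hosseini, Searns, and Segal-Halevi,
which places the $n$ best goods in different bundles. We determine the worst-case
ratio $\beta_n$ of its residual share to $\MMS$ for every $n\ge2$:
\[
\beta_n=\frac{11\kappa+5}{15\kappa+6},\qquad \kappa=\Bigl\lfloor\frac{n-2}{5}\Bigr\rfloor,
\]
with the three exceptions $\beta_5=4/5$, $\beta_6=7/9$, and $\beta_{11}=25/33$.
This exceeds the $\RMMS$ frontier for all $n\ge3$ and converges to $11/15$. In
particular, four agents with additive valuations always have a $5/6$-$\MMS$
allocation. The best earlier factor known to us is $4/5$.

We then prove limits on other restrictions. Consider memoryless rules that either
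constrain only $o(m)$ of the $m$ goods, or treat all goods below the top $r$
symmetrically when $r$ agents remain. In each class, the best factor valid for all
$n$ is exactly $11/15$. Finally, no rule of any kind has residual factor above
$5/6$ when $n\ge3$, so the balanced rule is optimal among all rules for three and
four agents.
\end{abstract}

\section{Introduction}

When indivisible goods are divided among $n$ agents, a standard measure of what an
agent deserves is her \emph{maximin share} ($\MMS$): the value of the worst bundle
in her best $n$-partition~\cite{Budish}. It cannot always be given to everyone,
but a constant fraction of it can. The first proof used the \emph{lone-divider}
method~\cite{KPW}. One agent partitions the goods into bundles that she accepts.
Some agents leave with bundles that all the remaining agents reject, and the
process repeats.

\paragraph{The residual barrier.}
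The method works as long as every remaining agent is able to act as the divider.
The largest threshold that ensures this is the \emph{residual maximin share}
($\RMMS$)~\cite{Feige,AFMMR}. For additive valuations, Qin~\cite{Qin} showed that
the known lower bound on $\RMMS/\MMS$ is exact. The worst-case ratio is
\[
\lambda_n=\frac{2d_n}{3d_n-1},
\]
where $d_n$ is the largest odd integer not exceeding $n$. Qin concluded that
residual self-feasibility cannot certify more than $\lambda_n\to2/3$, and asked
whether other dynamic invariants can.

In Qin's extremal instances, the departing agents take bundles that contain none
of the $n$ best goods. Such bundles can be forbidden. A standard reduction lets us
assume that all agents rank the goods in the same order, and we may then require
each bundle to contain exactly one of the $n$ best goods. This \emph{balanced
rule} was introduced for ordinal approximations of $\MMS$~\cite{HS,HSS}. We call
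the largest safe threshold under it the \emph{balanced residual maximin share}
($\BRMMS$).

\paragraph{Exact balanced frontier.}
Put $\theta_\kappa=(11\kappa+5)/(15\kappa+6)$, and define
\begin{equation}\label{eq:beta}
\beta_5=\tfrac45,\qquad \beta_6=\tfrac79,\qquad \beta_{11}=\tfrac{25}{33},\qquad
\beta_n=\theta_{\lfloor(n-2)/5\rfloor}\quad\text{for all other }n\ge2 .
\end{equation}
We prove that, over ordered additive valuations and for every $n\ge2$,
\[
\boxed{\ \inf_{M,v:\,\MMS>0}\frac{\BRMMS(M,v,n)}{\MMS(M,v,n)}=\beta_n .\ }
\]
The two frontiers compare as follows.
\begin{center}
\small
\begin{tabular}{@{}lccccccccc@{}}
\toprule
$n$ & $2$ & $3,4$ & $5$ & $6$ & $7,8$ & $9,10$ & $11$ & $12$ & $\to\infty$\\
\midrule
$\lambda_n$ & $1$ & $3/4$ & $5/7$ & $5/7$ & $7/10$ & $9/13$ & $11/16$ & $11/16$ & $2/3$\\
$\beta_n$ & $5/6$ & $5/6$ & $4/5$ & $7/9$ & $16/21$ & $16/21$ & $25/33$ & $3/4$ & $11/15$\\
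\bottomrule
\end{tabular}
\end{center}
Qin's question therefore has a positive answer within the lone-divider method
itself, for every $n\ge3$. For $n=4$ we also obtain a new existence result: every
additive instance has a $5/6$-$\MMS$ allocation, improving on
$4/5$~\cite{GHSSY,BF}. For $n\ge7$, other methods give a larger factor than
$\beta_n$, namely $7/9$~\cite{HZ}. In that range our result measures the strength
of the invariant.

\paragraph{A new obstruction.}
The constant $11/15$ comes from an instance whose $\MMS$ bundles have two shapes,
approximately $(\frac25,\frac25,\frac15)$ and $(\frac13,\frac13,\frac13)$.
Balanced bundles of approximate shape $(\frac13,\frac15,\frac15)$ remove the small
goods. Afterwards a balanced bundle needs three goods to exceed
$\frac25+\frac13=\frac{11}{15}$, and there are too few goods. For the matching
guarantee, we isolate this configuration in an arbitrary instance and give two
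ways to rebuild a partition. One is effective when the configuration is rare or
few bundles have been removed. The other covers the remaining case.

\paragraph{Limits on other restrictions.}
The divider in this instance would succeed if she could pair up goods of value
about $\frac25$. But she would then create bundles containing no top good, and
these can be used against an agent with Qin's valuation. We turn this conflict
into a barrier for two classes of memoryless rules:
\begin{enumerate}[label=(\roman*),leftmargin=2em,nosep]
\item \emph{sublinear} rules, which impose arbitrary constraints on $o(m)$ of the
$m$ goods;
\item \emph{tail-symmetric} rules, which see the top $r$ goods when $r$ agents
remain, and only count the others.
\end{enumerate}
The balanced rule lies in both classes, and no rule in either class has a factor
above $11/15$ valid for all $n$. For arbitrary rules, even with memory, the factor
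is at most $5/6$ when $n\ge3$.

\section{Preliminaries}

All valuations are nonnegative and additive on $M=[m]$. We write $\MMS(M,v,n)$ for
the maximum, over partitions of $M$ into $n$ bundles, of the least bundle value.
By adding worthless goods we assume $m\ge n$. A valuation is \emph{ordered} if
$v(1)\ge\dots\ge v(m)$. We use two known facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item \emph{Ordering}~\cite{BL}. Replace each agent's valuation by the ordered
valuation with the same multiset of values. For every allocation in the new
instance, some allocation in the original instance gives each agent at least as
much value.
\item \emph{Envy-free matching}~\cite{AS}. In a bipartite graph between $r$ agents
and $r$ bundles, suppose that some agent is adjacent to every bundle. Then there
is a nonempty matching in which no unmatched agent is adjacent to a matched
bundle.
\end{enumerate}
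Ordering preserves $\MMS$. From now on valuations are ordered unless we say
otherwise.

\begin{definition}[Rules and moves]
A \emph{rule} $\cP$ specifies, for each pair $(m,r)$, a family $\cP(m,r)$ of
\emph{admissible} partitions of $[m]$ into $r$ possibly empty bundles. A
\emph{state} $(R,r)$ consists of the remaining goods and the number of remaining
agents. The rule applies to it through the increasing bijection from $R$ to
$[|R|]$. The first $r$ goods of $R$ are the \emph{anchors} of the state.

Given $v$, a \emph{$t$-move} takes an admissible partition and deletes $k$ of its
bundles, each of value less than $t$, together with $k$ agents. Here $1\le k<r$.
\end{definition}

Rules are thus memoryless: admissibility depends only on the current state. We
consider memory only in Section~\ref{sec:memory}.

\begin{definition}[Residual share of a rule]
A threshold $t$ is \emph{$\cP$-feasible} for $(M,v,n)$ if every state reachable
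from $(M,n)$ by zero or more $t$-moves has an admissible partition whose bundles
all have value at least $t$. Let $\RMMS_{\cP}(M,v,n)$ be the largest
$\cP$-feasible threshold, or $0$ if there is none. The \emph{factor} of the rule
for $n$ agents is
\[
\rho_n(\cP)=\inf_{M,v:\,\MMS>0}\frac{\RMMS_{\cP}(M,v,n)}{\MMS(M,v,n)} .
\]
\end{definition}

Lowering a feasible threshold keeps it feasible. So does raising it to the least
bundle value that is at least $t$, which shows that the maximum is attained.

The rule that admits all partitions gives $\RMMS$. The \emph{balanced rule} admits
the partitions with exactly one anchor in each bundle, and $\BRMMS$ is its share.
Under this rule, the anchors of a reachable state are the surviving goods of
$[n]$. Call a bundle \emph{balanced} if it contains exactly one good of $[n]$.
Then $t\le\BRMMS(M,v,n)$ means the following: after any $k<n$ disjoint balanced
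bundles of value less than $t$ are removed, the rest can be partitioned into $n-k$
balanced bundles of value at least $t$.

\begin{proposition}[Restricted lone divider~\cite{AS,HSS}]\label{prop:feasible}
In an ordered instance, if $t_i$ is $\cP$-feasible for each agent $i$, then some
allocation gives every agent $i$ value at least $t_i$.
\end{proposition}

\begin{proof}
A remaining agent proposes an admissible partition whose bundles all reach her
threshold. Join each agent to the bundles that reach her own threshold, and
allocate along a matching from (F2). For every agent $i$ who remains, this is a
$t_i$-move, so the process can continue.
\end{proof}

\section{Seeds, Waste, and Critical Groups}\label{sec:seeds}

\subsection{Normalization and Completion}

Suppose that $\MMS(M,v,n)=1$. Lower the values of goods until every bundle of some
$\MMS$ partition has value exactly $1$, and then sort the values. The result is an
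ordered valuation $v'$ with $v'(g)\le v(g)$ for all $g$. Every $t$-move for $v$ is
a $t$-move for $v'$, and every bundle reaching $t$ under $v'$ does so under $v$.
For lower bounds we may therefore assume that $M$ is partitioned into $n$
\emph{bins} of value exactly $1$.

Throughout this section, fix $t=1-\gamma\in[\frac{11}{15},\frac56]$, and remove
$k<n$ disjoint balanced bundles of value less than $t$. Let $R$ be the set of
surviving goods, and let $r=n-k$. Here ``anchor'' means a good of $[n]$, whether
or not it survives. Put $\tau=v(n)$, and let $u$ be the largest value of a
surviving non-anchor, or $0$ if there is none. Two of the goods in $[n+1]$ share a
bin whenever $m>n$, so
\begin{equation}\label{eq:u}
u\le\min\{\tau,\tfrac12\}.
\end{equation}
We often use the same letter for a good and for its value.

A \emph{seeding} consists of $r$ disjoint subsets of $R$, the \emph{seeds}, each
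containing exactly one anchor. The other goods of $R$ are \emph{loose}. A seed is
\emph{full} if its value is at least $t$. For a \emph{cutoff} $c\ge0$, assign
costs as follows:
\begin{itemize}[nosep]
\item a full seed $S$ costs $v(S)-t-c$, which may be negative;
\item any other seed costs $0$;
\item a loose good $g$ costs $\max\{v(g)-c,0\}$.
\end{itemize}
The \emph{waste} $W_c$ of the seeding is $(r-1)c$ plus the total cost. We will
repeatedly use the fact that, if $c\ge\gamma$, a seed of value at most $1$ costs
at most $0$.

\begin{lemma}[Completion]\label{lem:complete}
If $W_c\le n\gamma$ for some seeding and some $c\ge0$, then $R$ can be partitioned
into $r$ balanced bundles of value at least $t$.
\end{lemma}

\begin{proof}
Take the seeds that are not full in turn, and add loose goods to each until it
reaches $t$. If all of them reach $t$, distribute the leftover goods arbitrarily.

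Otherwise the loose goods run out, and the $r$ sets partition $R$. An initially
full seed has value $t+c$ plus its cost. A seed completed by a good $g$ has value
less than $t+v(g)$, which is at most $t+c$ plus the cost of $g$. The remaining
sets, of which there is at least one, have value less than $t$. Hence
$v(R)<rt+W_c\le rt+n\gamma$. But $v(R)\ge n-kt=rt+n\gamma$, a contradiction.
\end{proof}

\subsection{Critical Groups}

There are $n$ bins and $n$ anchors. We can therefore partition the bins into
\emph{groups}, where a \emph{$j$-group} consists of one bin with $j\ge1$ anchors
and $j-1$ bins with none. Fix such a partition. Set
\[
c_0=\max\{\gamma,\tfrac14\}\in[\tfrac14,\tfrac4{15}],
\]
and call a surviving non-anchor \emph{medium} if its value exceeds $c_0$. A bin
contains at most three goods of value above $c_0$.

\begin{definition}[Critical group]\label{def:critical}
Consider a $2$-group whose anchors $a\ge b$ both survive and whose anchor-free bin
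contains three medium goods $x_1\ge x_2\ge x_3$. Let $S=\{b,x_2,x_3\}$, and let
$S'$ consist of all other surviving goods of the group. The group is
\emph{critical} if $v(S')<t\le v(S)$. No other group is critical.
\end{definition}

In a critical group,
\begin{equation}\label{eq:critical}
b+x_2\le a+x_1<t,\qquad\text{and so}\qquad v(S)<t+x_3 .
\end{equation}
Let $p$ be the number of critical groups. If $p\ge1$, let $y$ be the largest value
of $x_3$ among them. Then
\begin{equation}\label{eq:y}
c_0<y\le\tfrac13,\qquad y\le u\le\tau<t-y .
\end{equation}
The first lemma shows that critical groups arise only through removals.

\begin{lemma}[Counting critical groups]\label{lem:count}
If $t\le\theta_k$, then $p\le2k$.
\end{lemma}

\begin{proof}
Suppose that $p\ge2k+1$. By \eqref{eq:critical}, each critical group has lost
non-anchors of total value more than $2-2t-y$, and this quantity is nonnegative.
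The removed non-anchors have total value at most $k(t-\tau)\le k(t-y)$. Thus
$(2k+1)(2-2t-y)<k(t-y)$, which gives
\[
(5k+2)\,t>4k+2-(k+1)y\ge\frac{11k+5}{3}.
\]
This says that $t>\theta_k$.
\end{proof}

\subsection{Two Seedings}

The first seeding pays a small cost for each critical group.

\begin{lemma}[Low cutoff]\label{lem:low}
Let $e=\max\{\frac23-2c_0,\ u-c_0\}$. Then $0<e\le c_0$, and some seeding
satisfies
\[
W_{c_0}\le(r-1)c_0+ke+p(y-c_0),
\]
where the last term is $0$ if $p=0$.
\end{lemma}

\begin{proof}
The bounds on $e$ follow from \eqref{eq:u} and the range of $c_0$. Call a set of
medium goods \emph{cheap} if it has at most one good, or has two goods of total
value at most $\frac23$. A cheap set costs at most $e$ when left loose. In each
group we choose seeds, and leave loose at most one cheap set per removed anchor.
Loose goods that are not medium cost nothing.

If a group has no medium good, use its surviving anchors as singleton seeds.
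Otherwise $\tau>c_0\ge\frac14$, so it is a $j$-group with $j\le3$.

\emph{Case $j=1$.} If the anchor survives, its seed is the surviving part of the
bin. If not, the bin has at most two medium goods, each no larger than the anchor,
and they form a cheap set.

\emph{Case $j=3$.} The bin with the anchors has no medium good, so the group has
at most six. Each has value at most $\tau\le\frac13$. Assign at most two to each
anchor. A surviving anchor and its assigned goods form a seed whose value is at
most that of the three anchors, and hence at most $1$. The goods assigned to a
removed anchor form a cheap set.

\emph{Case $j=2$.} Let $a\ge b$ be the anchors. Their bin has at most one medium
good $z$, and the other bin has at most three, $x_1\ge x_2\ge x_3$. Put
$X=\{x_1,z\}$ and $Y=\{x_2,x_3\}$, omitting goods that do not exist. The two
smallest of three goods in one bin have total value at most $\frac23$. Hence $Y$
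is cheap, and so is $X$, because $x_1\le b$. The inequality $x_1\le b$ also shows
that either anchor together with $X$ has value at most $1$.

If neither anchor survives, leave $X$ and $Y$ loose. If exactly one survives, give
it $X$ and leave $Y$ loose. Suppose that both survive. If $|Y|\le1$ or
$v(\{b\}\cup Y)<t$, use the seeds $\{a\}\cup X$ and $\{b\}\cup Y$, each of value
at most $1$. Otherwise use the seeds $S$ and $S'$ of
Definition~\ref{def:critical}, where $S$ is full. If $S'$ is also full, the two
cost at most $2-2(t+c_0)\le0$ in total. If it is not, the group is critical, and
it costs less than $x_3-c_0\le y-c_0$ by \eqref{eq:critical}.

Summing over the groups proves the lemma.
\end{proof}

In the second seeding critical groups help, because each can absorb one large
loose good.

\begin{lemma}[High cutoff]\label{lem:high}
Let $\mu=\min\{k,p\}$. Some seeding satisfies $W_{1/3}\le(n-1-\mu)/3$.
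\end{lemma}

\begin{proof}
Note that $\frac13\ge\gamma$. Call a surviving non-anchor \emph{large} if its
value exceeds $\frac13$. If there is none, singleton seeds give
$W_{1/3}\le(n-k-1)/3$, as required.

Otherwise $\tau>\frac13$. Every group is then a $j$-group with $j\le2$, and it
contains at most $j$ large goods. Assign these to distinct anchors of the group.
An anchor and its assigned good have total value at most $1$: for $j=1$ they share
a bin, and for $j=2$ the good is no larger than the other anchor. Let each
surviving anchor, with its assigned good if it has one, be a seed. At most $k$
large goods are loose. Each costs at most $\frac16$, and none lies in a critical
group.

Match as many of these loose goods as possible to distinct critical groups. If $z$
is matched to a group, replace the seeds of that group by $\{a,z\}$ and
$\{b,x_2,x_3\}$. The first has value at most $a+b\le1$. The only loose good of the
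group that can be large is $x_1$. Since $b<t-x_1$, the second seed and $x_1$
together cost less than
\[
x_2+x_3-x_1-\tfrac13+\max\{x_1-\tfrac13,0\}
=\max\bigl\{x_2+x_3-\tfrac23,\ (x_2-x_1)+(x_3-\tfrac13)\bigr\}\le0 .
\]
At most $k-\mu$ of the original loose large goods are unmatched. Therefore
\[
W_{1/3}\le\frac{n-k-1}{3}+\frac{k-\mu}{6}\le\frac{n-1-\mu}{3}.\qedhere
\]
\end{proof}

\section{The Exact BRMMS/MMS Frontier}\label{sec:frontier}

\subsection{The Two-Cutoff Lower Bound}

\begin{proposition}[Feasibility criterion]\label{prop:criterion}
Let $t=1-\gamma\in[\frac{11}{15},\frac56]$ and $c_0=\max\{\gamma,\frac14\}$.
Suppose that some integer $\kappa\ge0$ satisfies
\[
\text{\rm(a)}\ \ t\le\theta_\kappa,\qquad
\text{\rm(b)}\ \ \frac{n-\kappa-2}{3}\le n\gamma,\qquad
\text{\rm(c)}\ \ (n-1)c_0+\kappa\bigl(\tfrac43-\gamma-4c_0\bigr)\le n\gamma .
\]
Then $\BRMMS(M,v,n)\ge t\cdot\MMS(M,v,n)$ for every ordered additive valuation.
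\end{proposition}

\begin{proof}
We may assume $\MMS>0$ and work in the setting of Section~\ref{sec:seeds}. By
Lemma~\ref{lem:complete}, it suffices to find a seeding of waste at most
$n\gamma$. Let $\mu=\min\{k,p\}$. If $\mu\ge\kappa+1$, Lemma~\ref{lem:high} and
(b) provide one.

Suppose that $\mu\le\kappa$. We claim that $p\le2\mu$. This is clear if $\mu=p$.
If $\mu=k$, then $t\le\theta_\kappa\le\theta_k$, since the sequence $\theta$ is
decreasing, and Lemma~\ref{lem:count} applies.

If $p\ge1$, then \eqref{eq:y} gives both $u<t-y$ and
$\frac23-c_0\le\frac23-\gamma\le t-y$. Hence $e\le t-y-c_0$, and
\[
e+2(y-c_0)\le t+y-3c_0\le\tfrac43-\gamma-3c_0 .
\]
In Lemma~\ref{lem:low}, use this inequality for $\mu$ of the $k$ terms $e$, and
use $e\le c_0$ for the others. We obtain
\[
W_{c_0}\le(n-1)c_0+\mu\bigl(\tfrac43-\gamma-4c_0\bigr).
\]
The same bound holds if $p=0$, when $\mu=0$. The coefficient of $\mu$ is
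nonnegative because $\gamma\le c_0\le\frac4{15}$. So (c) gives
$W_{c_0}\le n\gamma$.
\end{proof}

Appendix~\ref{app:algebra} checks (a)--(c) with $t=\beta_n$ for every $n\ge2$
except $n=4$. That case needs a further argument.

\begin{proposition}[Four agents]\label{prop:four}
For every ordered additive valuation, $\BRMMS(M,v,4)\ge\frac56\MMS(M,v,4)$.
\end{proposition}

\begin{proof}
Use the setting of Section~\ref{sec:seeds} with $t=\frac56$. Then $c_0=\frac14$,
and waste at most $n\gamma=\frac23$ suffices. If $k\ge2$, singleton seeds give
$W_{1/2}\le\frac12$.

\emph{Case $k=0$.} A $j$-group is itself a normalized instance for $j$ agents, and
its anchors are its $j$ best goods. If every group has $j\le3$, we partition the
groups separately. This is trivial for $j=1$, and follows from
Proposition~\ref{prop:criterion} with $\kappa=0$ for $j=2,3$.

Otherwise one bin holds all four anchors. A bin has at most four goods of value
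above $\frac29$. So this bin has no non-anchor of such value, and the other bins
have at most twelve in total. Give at most three of them to each anchor. Each seed
has value at most that of the four anchors, and hence at most $1$. Thus
$W_{2/9}\le3\cdot\frac29=\frac23$.

\emph{Case $k=1$.} If $p\ge1$, Lemma~\ref{lem:high} gives $W_{1/3}\le\frac23$. If
$p=0$ and $u\le\frac5{12}$, Lemma~\ref{lem:low} gives
$W_{1/4}\le\frac12+\frac16$. So assume $\tau\ge u>\frac5{12}$. Observe that we are
done if all seeds have value at most $1$ and one of them is full, since then
$W_{1/2}\le1+(1-\frac56-\frac12)=\frac23$.

If some bin has two anchors, one of them survives. Together with a surviving
non-anchor of value $u$, it has value in $(\frac56,1]$. Take this pair and two
singletons as the seeds, and apply the observation.

Otherwise every bin has one anchor. Take as seeds the surviving parts of the three
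bins whose anchors survive. By the observation, we may assume that none is full.
All loose goods lie in the fourth bin, and their total value is at most
$1-\tau<\frac23$. Let $g_1\ge g_2$ be the two largest loose values, with missing
values taken as $0$. For the cutoff $g_2$, the waste is
$2g_2+(g_1-g_2)=g_1+g_2<\frac23$.
\end{proof}

\subsection{Exact Witnesses}

\begin{theorem}[Two-parameter witness]\label{thm:witness}
Let $0\le s\le k$ be integers, and let $n=4k+2+s$. Consider the instance with
\begin{itemize}[nosep]
\item $4k+2$ \emph{high} goods of value $n+k+1$;
\item $3(2k+1+s)$ \emph{middle} goods of value $n$;
\item $(2k+1)(2k+s)$ goods of value $1$.
\end{itemize}
Then $\MMS=3n$ and $\BRMMS\le2n+k+1$.
\end{theorem}

\begin{proof}
Form $2k+1$ bundles from two high goods and $2k+s$ unit goods each, and $2k+1+s$
bundles from three middle goods each. These $n$ bundles partition the goods and
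all have value $3n$, so $\MMS=3n$.

The anchors are the high goods and $s$ middle goods. Form $s$ bundles from a
middle anchor and $n+k+1$ unit goods each, and $k-s$ bundles from a high good and
$n$ unit goods each. These $k$ balanced bundles all have value $2n+k+1$. They use
every unit good, since $kn+s(k+1)=(2k+1)(2k+s)$.

For any $t>2n+k+1$, these bundles may be removed. A balanced bundle of value at
least $t$ then needs two middle goods besides its anchor. The $n-k$ remaining
agents need $2(n-k)=6k+4+2s$ non-anchor middle goods, and there are only
$6k+3+2s$.
\end{proof}

For $s=k$ we have $n=5k+2$, and the ratio is $\theta_k$. In this case the unit
goods are used only through a partition into $2k+1$ parts of value $3k$ and a
partition into $k$ parts of value $3(2k+1)$. Qin's sparse block~\cite{Qin}, scaled
by three, has both partitions. It consists of $2k$ goods of value $3k$ and $k$
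goods of value $3$. Substituting it gives a witness with only $16k+5$ goods.

\begin{theorem}[Exact BRMMS-to-MMS factor]\label{thm:exact}
For every $n\ge2$, over ordered nonnegative additive valuations,
\[
\boxed{\ \inf_{M,v:\,\MMS(M,v,n)>0}\frac{\BRMMS(M,v,n)}{\MMS(M,v,n)}=\beta_n,\ }
\]
where $\beta_n$ is given by \eqref{eq:beta}. The infimum is attained.
\end{theorem}

\begin{proof}
The lower bound follows from Propositions~\ref{prop:criterion}
and~\ref{prop:four} and Appendix~\ref{app:algebra}.

For the upper bound, Theorem~\ref{thm:witness} with $s=k$ gives $\theta_k$ at
$n=5k+2$. To extend this witness to larger $n$, add one good of value $\MMS$ for
each new agent. The maximin share is unchanged, the new goods are anchors, and the
old anchors face the same shortage as before. The choices $(k,s)=(1,0)$ and
$(2,1)$ give $\frac{14}{18}$ at $n=6$ and $\frac{25}{33}$ at $n=11$.

For $n=5$, take three goods of value $8$, four of value $5$, and six of value $1$.
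Three bundles $(8,1,1)$ and two bundles $(5,5)$ show that $\MMS=10$. For $t>8$,
remove two balanced bundles $(5,1,1,1)$. Five goods remain for three agents, and
none of them reaches $t$ alone.
\end{proof}

\begin{corollary}[Plateaus of length five]
For every $\kappa\ge2$,
\[
\beta_{5\kappa+2}=\dots=\beta_{5\kappa+6}=\frac{11}{15}+\frac1{5(5\kappa+2)}.
\]
Moreover, $\beta_n>\lambda_n$ for every $n\ge3$.
\end{corollary}

The second claim holds because $\lambda_3=\lambda_4=\frac34$ and
$\lambda_n\le\frac57<\frac{11}{15}$ for $n\ge5$. Combining
Theorem~\ref{thm:exact} with Proposition~\ref{prop:feasible} and (F1) gives the
following.

\begin{corollary}[Allocations]
Every instance with $n\ge2$ agents and nonnegative additive valuations, ordered or
not, has an allocation giving each agent at least $\beta_n$ times her maximin
share. In particular, $5/6$-$\MMS$ allocations exist for four agents.
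\end{corollary}

\section{Optimality among Restricted Lone Dividers}\label{sec:optimal}

\subsection{The $11/15$ Barrier}

\begin{definition}[Two classes of rules]
A rule is \emph{sublinear} if there are sets $J(m,r)\subseteq[m]$, with
$|J(m,r)|=o(m)$ as $m\to\infty$ for each fixed $r$, such that moving a good
outside $J(m,r)$ to another bundle preserves membership in $\cP(m,r)$. We call the
goods outside $J(m,r)$ \emph{free}.

A rule is \emph{tail-symmetric} if each $\cP(m,r)$ is invariant under all
permutations of the non-anchors.
\end{definition}

A sublinear rule may impose any condition on the first $D(r)$ goods, for any
function $D$. The $\ell$-balanced rules of~\cite{HSS} are examples. A
tail-symmetric rule may impose any condition on the placement of the anchors and
the sizes of the bundles. The balanced rule belongs to both classes.

We first use Qin's five-agent witness to show that a good rule has almost no room
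for anchor-free bundles.

\begin{lemma}[Anchor-free bundles]\label{lem:free}
Let $r\ge5$ and $\rho_r(\cP)>\frac57$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\cP$ is tail-symmetric, then for all $m$, no partition in $\cP(m,r)$ has
two anchor-free bundles with at least three goods each.
\item If $\cP$ is sublinear, then for all sufficiently large $m$, no partition in
$\cP(m,r)$ has two anchor-free bundles.
\end{enumerate}
\end{lemma}

\begin{proof}
Give value $7$ to the first $r-5$ goods and value $5$ to the next five.

(i) Suppose that there are two such bundles. Give the next six goods the values
$2,2,2,2,1,1$, and give the rest value $0$. Then $\MMS=7$. By symmetry, we may
assume that the positive values in each of the two bundles are $2,2,1$. For $t>5$,
deleting both bundles is a $t$-move. The remainder contains at most $(r-5)+2<r-2$
disjoint bundles of value at least $t$. Hence $\rho_r\le\frac57$, a contradiction.

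(ii) Suppose that there are two such bundles for infinitely many $m$. Give each
non-anchor value $10/(m-r)$, so that $\MMS=7-o(1)$. The non-anchors that are not
free have total value $o(1)$. Divide all free non-anchors as evenly as possible
between the two bundles, which then have value at most $5+o(1)$ each. For any
fixed $t>5$ and large $m$, deleting them is a $t$-move, and again at most $r-3$
disjoint bundles of the remainder reach $t$. Hence $\rho_r\le\frac57$.
\end{proof}

Next we construct a state in which two anchor-free bundles are unavoidable.

\begin{theorem}[Barrier for two classes of rules]\label{thm:barrier}
Let $\cP$ be a memoryless rule that is sublinear or tail-symmetric. For all
integers $k\ge1$ and $n\ge15k+15$,
\[
\min\{\rho_n(\cP),\ \rho_{n-k}(\cP)\}\le\frac{11k+10}{15k+12}.
\]
\end{theorem}

\begin{proof}
Suppose that both factors are larger, so that both exceed $\frac{11}{15}$. Put
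$r=n-k$. We use valuations with
\begin{itemize}[nosep]
\item $4k+4$ \emph{high} goods of value $6k+6$;
\item $3(n-2k-2)$ \emph{middle} goods of value $5k+4$;
\item $d$ equal \emph{small} goods of total value $6k(k+1)$;
\item some worthless goods.
\end{itemize}
Here $d$ is a positive multiple of $6k(k+1)$. Two high goods and $d/(2k+2)$ small
goods have total value $15k+12$, as do three middle goods. The goods split into
$n$ such bundles, so $\MMS=15k+12$. Fix $t$ with
\[
11k+10<t<\rho_n(\cP)\,(15k+12).
\]
This threshold is $\cP$-feasible for all these valuations. Call the high and
middle goods \emph{big}. There are $L=3n-2k-2$ of them.

\emph{The target state.} Suppose that a $t$-move deletes $k$ bundles, each
containing one middle good and no other big good. Suppose also that the surviving
small goods have total value less than $t-(11k+10)$. Exactly $L-k=3r-2$ big goods
survive. By feasibility, the new state has an admissible partition whose $r$
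bundles all reach $t$.

A high good and a middle good have total value $11k+10$. So each bundle has at
least three big goods, or has two high goods. As there are only $3r-2$ big goods,
at least two bundles have two high goods. The high goods are anchors of the new
state, so at least two bundles are anchor-free. Each of these has at least three
goods. This contradicts Lemma~\ref{lem:free}, provided in the sublinear case that
the new state has sufficiently many goods. It remains to produce the move.

\emph{Tail-symmetric rules.} Take $d=6k(k+1)$ and $m=2n(L+d)$. Apply the guarantee
of the rule to the valuation that gives every good value $1$. This yields a
partition in $\cP(m,n)$ whose bundles all have more than
$\frac43(L+d)\ge L+d+2$ goods. By Lemma~\ref{lem:free}(i), at most one bundle is
anchor-free. So every bundle has at most two anchors, and all but at most two
anchors are the only anchor in their bundle.

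There are $n-4k-4\ge k+2$ middle anchors. Choose $k$ bundles whose only anchor is
a middle good. Permute the non-anchors so that each chosen bundle holds $6k+6$
small goods and otherwise only worthless non-anchors. This is possible because
every bundle has at least $L+d$ non-anchors. Each chosen bundle now has value
$11k+10<t$, and together they hold all the small goods. Deleting them is the
required move.

\emph{Sublinear rules.} Take $m=L+2d$, and let $d\to\infty$ with $n$ and $k$
fixed. Put $N=L-n+1<2n$. Consider the auxiliary valuation that gives value $N$ to
goods $1,\dots,n-1$, value $1$ to goods $n,\dots,L$, and value $0$ to the rest.
Its maximin share is $N$. So some partition in $\cP(m,n)$ has auxiliary value
above $2N/3$ in every bundle.

At least one bundle avoids $[n-1]$. Any such bundle holds more than $2N/3$ of the
$N$ goods $n,\dots,L$, so it is unique. The other $n-1$ bundles each hold exactly
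one good of $[n-1]$, and they share fewer than $N/3<2n/3$ further big goods.
Therefore more than $n/3-1\ge5k+4$ bundles contain exactly one big good. In at
least $k$ of them it is a middle good. Choose $k$ such bundles.

Divide all free small goods as evenly as possible among the chosen bundles, and
move all free worthless goods to some other bundle. The partition remains
admissible. Each chosen bundle has value at most $11k+10+o(1)$, and the small
goods outside the chosen bundles have total value $o(1)$. At least $d-o(d)$ goods
lie outside the chosen bundles. For large $d$, deleting these bundles is the
required move.
\end{proof}

Letting $k\to\infty$ and using Theorem~\ref{thm:exact}, we obtain the optimum in
both classes.

\begin{corollary}[Optimal uniform factor]
Over memoryless sublinear rules, and also over memoryless tail-symmetric rules,
\[
\boxed{\ \max_{\cP}\ \inf_{n\ge2}\rho_n(\cP)=\frac{11}{15}.\ }
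\]
The balanced rule attains the maximum in both cases.
\end{corollary}

\subsection{Arbitrary Rules and Rules with Memory}\label{sec:memory}

A rule \emph{with memory} may let admissibility depend on the initial state and on
earlier moves. Its factor is defined as before. The next two proofs use a single
move, after which no partition at all reaches the threshold. They therefore apply
to rules with memory.

\begin{proposition}[Arbitrary rules]\label{prop:all}
Every rule, with or without memory, has $\rho_n\le\frac56$ for all $n\ge3$. Hence
the balanced rule is optimal among all rules for $n=3$ and $n=4$.
\end{proposition}

\begin{proof}
Suppose that $\rho_n>\frac56$, and let $m=n+3$. The valuation
$(6,\dots,6,3,3,2,2,2)$ has maximin share $6$ and total value $6n$. Some
admissible partition has all bundle values above $5$, and hence equal to $6$. The
last three goods form one of its bundles.

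The valuation $(4,\dots,4,3,3,3,1,1,1)$ has maximin share $4$. For this valuation
and any $t>3$, deleting that bundle is a $t$-move. At most $n-2$ disjoint bundles
of the remainder reach $t$. So $\rho_n\le\frac34$, a contradiction.
\end{proof}

The proof of Theorem~\ref{thm:barrier} uses goods that reach the threshold on
their own, and an algorithm might hand out such goods beforehand. The following
weaker bound holds even with that preprocessing, because its proof uses no such
goods.

\begin{proposition}[A tail-symmetric first move]\label{prop:first}
Let $n\ge4$ be even. If a rule, with or without memory, is tail-symmetric in the
initial state, then $\rho_n\le\frac34+\frac1{2n}$.
\end{proposition}

\begin{proof}
Write $n=2s+2$, and suppose that the factor exceeds
$\frac34+\frac1{2n}=\frac{3s+4}{4s+4}$. Take $s+2$ high goods of value $3s+4$,
then $2s$ goods of value $2s+2$, then $s(s+2)$ unit goods, and many worthless
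goods. The maximin share is $4s+4$. As in Theorem~\ref{thm:barrier}, the all-ones
valuation yields an admissible partition in which every bundle has as many
non-anchors as we wish.

Choose $s$ bundles without high goods. They contain at most $s$ anchors. If $k_0$
of them have no anchor and $k_1$ have one, it follows that $2k_0+k_1\ge s$. Keep a
subfamily of these $k_0+k_1$ bundles for which, with the same notation,
$2k_0+k_1\in\{s,s+1\}$.

By symmetry we can put all the unit goods in this subfamily, and no other positive
non-anchors. We put at most $s+2$ in each one-anchor bundle and at most $2(s+2)$
in each anchor-free bundle. Each bundle then has value at most $3s+4$. For
$t>3s+4$, delete them. Only $3s+2-k_1$ positive goods remain, none of which
reaches $t$. The remaining agents need at least $2(n-k_0-k_1)\ge3s+3-k_1$ of them,
a contradiction.
\end{proof}

\section{Related Work}

The $2/3$ guarantee is due to Kurokawa, Procaccia, and Wang~\cite{KPW}.
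Aigner-Horev and Segal-Halevi~\cite{AS} formulated the lone divider for general
thresholds, and Feige~\cite{Feige} and Akrami et al.~\cite{AFMMR} developed the
largest such threshold into a share. Our starting point is Qin's exact
frontier~\cite{Qin}. We use Qin's witnesses in Lemma~\ref{lem:free} and
Proposition~\ref{prop:all}, and Qin's sparse block after
Theorem~\ref{thm:witness}.

The balanced rule comes from Hosseini and Searns~\cite{HS} and Hosseini, Searns,
and Segal-Halevi~\cite{HSS}, who obtained the maximin share for
$\lfloor3n/2\rfloor$ parts. Lemma~\ref{lem:complete} is a form of their waste
accounting, combined with standard bag filling. Schwerdtfeger~\cite{Sch}, whose
term ``anchor'' we adopt, proved a balanced residual lemma that gives four agents
their maximin share for five parts. Akrami and Reichert~\cite{AR} combine ordinal
guarantees with envy-based ones. These results compare with a maximin share for
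more than $n$ parts. That share can vanish when $\MMS>0$, so they imply no
multiplicative bound.

The factor $4/5$ for four agents is due to Ghodsi et al.~\cite{GHSSY}. Babaioff
and Feige~\cite{BF} attained it in polynomial time. Their ordinal maximin shares
also restrict partitions by rank, though without a residual requirement. We recall
a $5/6$ limitation for those shares as well, and we do not claim the forcing idea
in Proposition~\ref{prop:all} as new. For general $n$, the best factor known to us
is the $7/9$ of Huang and Zhou~\cite{HZ}.

\section{Conclusion}

For additive valuations, ordering the instance and separating the best goods lifts
the lone-divider frontier from $\lambda_n$ to exactly $\beta_n$ for every $n\ge3$.
Our results give three conclusions.
\begin{enumerate}[leftmargin=2em]
\item \textbf{The barrier moves.} The limiting factor rises from $2/3$ to $11/15$,
and four agents can always receive $5/6$ of their maximin shares.
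\item \textbf{It stops at $11/15$ for two classes of rules.} A memoryless rule
with a better uniform factor can be neither sublinear nor tail-symmetric.
\item \textbf{No rule passes $5/6$ when $n\ge3$.} The balanced rule meets this
bound for three and four agents.
\end{enumerate}
The best uniform factor over all rules lies in $[11/15,5/6]$, and we have not
determined it. For tail-symmetric rules with memory it lies in $[11/15,3/4]$. It
would be interesting to know whether a rule that uses the entire ranking can reach
$7/9$.

\appendix

\section{Algebraic Verification of the Criterion}\label{app:algebra}

We check Proposition~\ref{prop:criterion} with $t=\beta_n$. For $n\le11$ we have
$c_0=\frac14$. Condition (a) holds in the table below because $\theta_0=\frac56$
and $\theta_1=\frac{16}{21}>\frac{25}{33}$. In each row, the last entry is at
least each of the two entries before it.
\begin{center}
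\small
\begin{tabular}{@{}cccccc@{}}
\toprule
$n$ & $\kappa$ & $t$ & Left side of (b) & Left side of (c) & $n\gamma$\\
\midrule
$2$ & $0$ & $5/6$ & $0$ & $1/4$ & $1/3$\\
$3$ & $0$ & $5/6$ & $1/3$ & $1/2$ & $1/2$\\
$5$ & $0$ & $4/5$ & $1$ & $1$ & $1$\\
$6$ & $0$ & $7/9$ & $4/3$ & $5/4$ & $4/3$\\
$7,\dots,10$ & $1$ & $16/21$ & $(n-3)/3$ & $(n-1)/4+2/21$ & $5n/21$\\
$11$ & $1$ & $25/33$ & $8/3$ & $57/22$ & $8/3$\\
\bottomrule
\end{tabular}
\end{center}
In the row $n=7,\dots,10$, conditions (b) and (c) reduce to $2n\le21$ and
$n\le13$.

For $n\ge12$, take $\kappa=\lfloor(n-2)/5\rfloor\ge2$, so that (a) is an equality.
Here $\gamma=\frac{4\kappa+1}{15\kappa+6}\ge\frac14$, and so $c_0=\gamma$.
Condition (b) is equivalent to $n(\kappa+1)\le(\kappa+2)(5\kappa+2)$. It holds
because $n\le5\kappa+6$ and
\[
(\kappa+2)(5\kappa+2)-(5\kappa+6)(\kappa+1)=\kappa-2\ge0 .
\]
Since $\frac43-5\gamma=\frac{3}{15\kappa+6}$, condition (c) reduces to
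$3\kappa\le4\kappa+1$.

\section{The First Balanced Witnesses}

Table~\ref{tab:witnesses} lists a witness for $n=2$ and for each $n\le17$ at which
the frontier drops. The sparse block is used for $n=7,12,17$.

\begin{table}[h]
\centering
\small
\begin{tabular}{@{}cccccc@{}}
\toprule
$n$ & Bundles Removed & High Goods & Middle Goods & Small Goods & $(\MMS,\BRMMS)$\\
\midrule
2 & 0 & $2\times3$ & $3\times2$ & -- & $(6,5)$\\
5 & 2 & $3\times8$ & $4\times5$ & $6\times1$ & $(10,8)$\\
6 & 1 & $6\times8$ & $9\times6$ & $6\times1$ & $(18,14)$\\
7 & 1 & $6\times9$ & $12\times7$ & $3\times3$ & $(21,16)$\\
11 & 2 & $10\times14$ & $18\times11$ & $25\times1$ & $(33,25)$\\
12 & 2 & $10\times15$ & $21\times12$ & $4\times6,\ 2\times3$ & $(36,27)$\\
17 & 3 & $14\times21$ & $30\times17$ & $6\times9,\ 3\times3$ & $(51,38)$\\
\bottomrule
\end{tabular}
\caption{Extremal instances. An entry $a\times b$ means $a$ goods of value $b$.}
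\label{tab:witnesses}
\end{table}

\end{document}
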